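# Semantic DMN: The Size of Lightweight Encodings under Ranges and Enumerations

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision knowledge bases interpret the decision requirements graphs (DRGs) of the DMN standard under background knowledge. Calvanese, Dumas, Maggi, and Montali encode DRGs in the description logic $\mathsf{ALCH}(\mathfrak D)$ and ask whether a weaker language would do. We study this question for DRGs whose tables always produce an output, and for knowledge that restricts each input separately. The encodings we consider are datatype-free TBoxes in $\mathcal{ELH}_\bot$ or $\textit{DL-Lite}^{\mathcal H}_{horn}$, with arbitrary auxiliary symbols.

For every fixed $d\ge100$, we construct DRGs with $d$ inputs and size $n$ whose I/O relationship has Boolean circuits of size $n\log^{O(1)}n$, while every encoding that is correct for arbitrary enumerations of values has size $n^{\Omega(d)}$. This is optimal up to the constant in the exponent. We then show that no such gap exists for ranges. Any Boolean circuit of size $s$ that decides the I/O relationship on ranges yields a Horn encoding of size $(k\log n)^{O(d)}(s+n)$ that is correct for unions of $k$ ranges. By the first result, the exponent of $k$ is optimal up to a constant factor.

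## 1 Introduction

The *Decision Model and Notation* (DMN) represents decision logic by tables, which are wired together into *decision requirements graphs* (DRGs) (OMG 2016). A DMN engine expects a value for every input. Often, however, some inputs are not measured, and only background knowledge about them is available. Calvanese et al. (2018) give a semantics to this situation through *decision knowledge bases* (DKBs). Their basic inference, the *I/O relationship*, asks whether a given output is produced in every case that the knowledge allows. They reduce it, along with several verification tasks, to reasoning in the description logic (DL) $\mathsf{ALCH}(\mathfrak D)$, and obtain an ExpTime upper bound.

They leave open whether DRGs can be encoded in a weaker language. The natural candidates are the Horn DLs of the $\mathcal{EL}$ and *DL-Lite* families. These have polynomial-time reasoning and, in the case of *DL-Lite*, $\mathrm{AC}^0$ data complexity (Baader et al. 2005; Artale et al. 2009). A small encoding cannot be expected when reasoning on the DRG is itself hard. What matters is whether DRGs that are easy to reason about have small lightweight encodings.

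In this work, we show that the answer depends on how the background knowledge is phrased. We consider DRGs in which every table always produces an output, knowledge that restricts each input separately, and datatype-free encodings. A DRG with a fixed number $d$ of inputs and size $n$ then always has a Horn encoding of size $O(n^d)$. We prove two results.

- If the knowledge may *enumerate* arbitrary sets of values, this bound cannot be improved beyond the constant in the exponent, even for very easy DRGs. For every $d\ge100$, there are DRGs on which reasoning takes near-linear circuit size, but whose lightweight encodings all have size $n^{\Omega(d)}$ (Theorem 2). The bound is unconditional.
- If the knowledge gives *ranges*, Horn TBoxes are essentially as succinct as unrestricted Boolean circuits. The overhead is $(k\log n)^{O(d)}$ when each input is restricted to a union of $k$ ranges (Theorem 3).

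The two results match, in that the worst-case price of a Horn encoding is $k^{\Theta(d)}$, up to polylogarithmic factors. The first rests on a monotone circuit lower bound for deciding whether a set of vectors spans a space of constant dimension. The second rests on a new way of removing negation from circuits that read few numbers. As an application, a table with non-overlapping rules and a default output has a near-linear Horn encoding for fixed $d$ and $k$.

Section 2 illustrates the problem, and Section 3 defines the encodings. Sections 4 and 5 treat enumerations and ranges, respectively. Section 6 discusses related work, and Section 7 concludes.

## 2 Case Study

### 2.1 Domain Description

We borrow the port scenario of Calvanese et al. (2018). One table decides whether a ship may enter, and a second assigns it a refuel area. In the second table, one rule sends a cleared ship indoors if its length is at most 350 m. Another does so if the ship is longer and its cargo residuals are at most 0.3 mg/cm².

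The port does not measure ships. It records their type, and an ontology bounds their dimensions. For instance, a Post Panamax ship is between 275 and 305 m long. Such knowledge consists of *ranges*. The condition language S-FEEL can also express *enumerations*, as in the statement that the hull code of a ship is one of those used by its shipyard.

### 2.2 Challenges

Consider a cleared ship with residuals of 0.2 mg/cm², whose length is known to lie between 300 and 400 m. It certainly refuels indoors, although neither rule is known to fire. The $\mathsf{ALCH}(\mathfrak D)$ encoding derives this by a case distinction on the length.

A Horn TBox cannot reason by cases, so it must anticipate such inferences. Here one additional axiom suffices. In general, the knowledge may straddle many rules in many tables, and an encoding has to share this work through auxiliary symbols. We ask how far such sharing can go.

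## 3 Decisions, Knowledge, and Encodings

### 3.1 DRGs and Background Knowledge

**Decision logic.** We use DRGs of S-FEEL tables as defined by Calvanese et al. (2018). The *size* $n$ of a DRG counts its attributes, table cells, and occurrences of constants, and $d$ denotes its number of free inputs. All our DRGs are *total*: for every admissible assignment to the inputs, each table receives admissible data and produces its outputs, by a rule or by default.

The constants of a DRG divide the data of each input into at most $2n+1$ classes that no rule tells apart. We call these classes the *values* of the input. They are ordered numerically or, for strings, in some fixed way. A *point* is a tuple of $d$ values, one per input. We fix an output attribute and a target value for it. A point is *bad* if the DRG does not produce the target on it.

**Knowledge.** A *state of knowledge* is a tuple $\mathbf L=(L_1,\dots,L_d)$ of nonempty sets of values. It represents an object about which we know only a feature restriction $\exists P_i.E_i$ for each input $P_i$, where $L_i$ consists of the values that meet $E_i$. We call $\mathbf L$ *safe* if $L_1\times\dots\times L_d$ contains no bad point. This is exactly the I/O relationship between that object and the target.

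We call $\mathbf L$ a *$k$-state* if each $L_i$ is a union of at most $k$ intervals. A *range circuit* is a Boolean circuit, with negation allowed, that reads the $2d$ endpoints of a 1-state in binary and decides whether it is safe. Circuits have fan-in two, and *monotone* circuits use only $\wedge$, $\vee$, and constants.

### 3.2 Lightweight Encodings

For each input $i$ and value $z$, we introduce a concept name $\mathit{Ex}_{i,z}$, stating that $z$ is excluded for input $i$. The *facts* of $\mathbf L$ are the names $\mathit{Ex}_{i,z}$ with $z\notin L_i$. They may be asserted in an ABox or derived by an ontology. We also treat these names as Boolean variables, so that circuits can be evaluated on $\mathbf L$.

A datatype-free TBox $T$ is a *$k$-encoding* if, for every $k$-state $\mathbf L$,
$$T\models \mathop{\sqcap}_{i,\ z\notin L_i}\mathit{Ex}_{i,z}\sqsubseteq \mathit{Out}\qquad\text{iff}\qquad \mathbf L\text{ is safe}.$$
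It is a *full encoding* if this holds for all states. The TBox may use any auxiliary concept and role names. It is *Horn* if all its axioms are inclusions $A_1\sqcap\dots\sqcap A_j\sqsubseteq B$ between concept names, with $j\ge0$. Such TBoxes belong to both $\mathcal{EL}$ and $\textit{DL-Lite}_{horn}$.

**Example 1.** Introduce a name $N_y$ for each bad point $y$, with the axioms $\mathit{Ex}_{i,y_i}\sqsubseteq N_y$ for all $i$. Add the axiom $\sqcap_y N_y\sqsubseteq\mathit{Out}$. The result is a full Horn encoding, of size $O(n^d)$ for fixed $d$.

A TBox language is *lightweight of degree $c$* if the following holds for every TBox $T$ in it and every concept name $B$. The function that tells, for a set $\Gamma$ of concept names, whether $T\models\sqcap\Gamma\sqsubseteq B$ has a monotone circuit of size $O(|T|^c)$. The next lemma is a standard consequence of the canonical models of these logics (Baader et al. 2005; Artale et al. 2009).

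**Lemma 1.** $\mathcal{ELH}_\bot$ and $\textit{DL-Lite}^{\mathcal H}_{horn}$ are lightweight of degree 3.

*Proof.* By naming subconcepts, we may assume that all concept inclusions have the forms $A\sqcap A'\sqsubseteq B$, $A\sqsubseteq\exists r.A'$, and $\exists r.A\sqsubseteq B$. Here $A$, $A'$, $B$ are names, $\top$, or $\bot$. In *DL-Lite*, $r$ may be an inverse role, but all fillers are $\top$.

Let $\Gamma^*$ be the closure of $\Gamma\cup\{\top\}$ under the axioms of the first form and under all inclusions $A\sqsubseteq B$ entailed by $T$. If $\bot\in\Gamma^*$, every name is entailed. Otherwise, take the tree-shaped canonical model of each $A\in\Gamma^*$, merge their roots, and label the new root with $\Gamma^*$.

The root satisfies $T$, because any existential restriction that holds there already held at one of the merged roots. Other elements are not affected by the label of the root: in $\mathcal{ELH}_\bot$ it has no incoming edges, and in *DL-Lite* fillers are $\top$. Hence $\Gamma^*$ contains exactly the entailed names. It is computed monotonically in $O(|T|)$ rounds of $O(|T|^2)$ rules. ∎

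Conversely, a monotone circuit becomes a Horn TBox of linear size if we introduce one concept name per gate.

## 4 Encodings under Enumerations

We construct DRGs that test whether $d$ vectors are linearly dependent. Linear algebra handles arbitrary enumerations of such vectors easily, whereas monotone reasoning does not.

### 4.1 A Family of Vectors

Fix an integer $g\ge1$, and put $K=25g$ and $d=100g$. Let $p>K$ be a prime, $q=p^4$, and $U=\mathbb F_q\setminus\{0\}$. In this section $p$ tends to infinity, and hidden constants may depend on $g$. For $t\in U$, let
$$a(t)=(t,t^2,\dots,t^K)\in\mathbb F_q^K\cong\mathbb F_p^{d}.$$
For $L\subseteq U$, let $\mathrm{Span}(L)=1$ if the vectors $a(t)$ with $t\in L$ span $\mathbb F_p^d$, and $\mathrm{Span}(L)=0$ otherwise. This is a monotone function of the variables $[t\in L]$.

We use two random subsets of $U$:

- $S=\{t_1,\dots,t_d\}$, where the $t_i$ are independent and uniform in $U$;
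- $H=\{t\in U\mid w(a(t))=0\}$, where $w$ is a uniformly random $\mathbb F_p$-linear functional.

**Lemma 2.**

1. Each event $t\in H$ has probability $1/p$, and any $K$ of these events are independent. Moreover, $\mathrm{Span}(H)=0$ with probability at least $1-p^{-d}$.
2. The set $S$ contains a given $j$-element set with probability at most $(d/(q-1))^j$. Moreover, $\mathrm{Span}(S)=1$ with probability $1-O(1/p)$.

*Proof.* By the Vandermonde determinant, any $K$ vectors $a(t)$ with distinct $t\in U$ are independent over $\mathbb F_q$, hence over $\mathbb F_p$. The values of $w$ on them are therefore independent and uniform. If $w\ne0$, the vectors of $H$ lie in a hyperplane. This proves (1).

The first claim of (2) is a union bound. For the second, write a nonzero functional as $x\mapsto\mathrm{Tr}(\sum_jw_jx_j)$, where $\mathrm{Tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_p$. Its value at $a(t)$ is
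$$\sum_{i=0}^{3}\sum_{j=1}^{K}w_j^{p^i}\,t^{jp^i}.$$
Since $K<p$, the exponents $jp^i$ are distinct. This is thus a nonzero polynomial in $t$ of degree at most $Kp^3$, so every hyperplane contains $a(t)$ for at most $Kp^3$ values of $t$. Consequently, each $a(t_i)$ falls in the span of its predecessors with probability at most $Kp^3/(q-1)=O(1/p)$. ∎

### 4.2 Monotone Circuits for Spanning

The set $H$ has only $d\log p$ bits of randomness. We show that it nevertheless contains a member of any well-spread family, with an error exponent linear in $d$.

We use Bonami's inequality (O'Donnell 2014, Theorem 9.21). It states that a multilinear polynomial $P$ of degree at most $i$ in independent uniform signs satisfies $\mathbb E P^r\le((r-1)^i\,\mathbb EP^2)^{r/2}$ for every even $r\ge2$.

**Lemma 3.** There is a constant $C=C(g)$ with the following property. Let $\mathcal M$ be a nonempty family of $j$-element subsets of $U$, where $1\le j\le2g$. Let $\mu(J)$ be the fraction of its members that contain $J$. If $\mu(J)\le p^{-3|J|}$ for all $J$, then the probability that $H$ contains no member of $\mathcal M$ is at most
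$$\varepsilon:=Cp^{-10g}.$$

*Proof.* Let $\xi_t=p\,[t\in H]-1$, which has mean zero. Then
$$\frac1{|\mathcal M|}\sum_{M\in\mathcal M}\prod_{t\in M}(1+\xi_t)=1+\sum_{i=1}^jZ_i(\xi),\qquad Z_i(\xi)=\sum_{|J|=i}\mu(J)\prod_{t\in J}\xi_t.$$
If $H$ contains no member of $\mathcal M$, the left-hand side is zero. In that case $|Z_i|\ge1/j$ for some $i$.

Fix $i$, and let $r$ be the largest even integer with $ri\le K$. Then $ri>K-2i\ge21g$. Each monomial of $Z_i^r$ involves at most $K$ variables. By Lemma 2, we may therefore compute $\mathbb EZ_i^r$ as if all the $\xi_t$ were independent.

Let $\xi'$ be an independent copy of $\xi$. Since $Z_i$ is multilinear, $Z_i(\xi)=\mathbb E_{\xi'}Z_i(\xi-\xi')$. Jensen's inequality gives $\mathbb EZ_i(\xi)^r\le\mathbb EZ_i(\xi-\xi')^r$. Each difference $\xi_t-\xi'_t$ is distributed as an independent uniform sign times a magnitude in $\{0,p\}$. Conditioned on the magnitudes, the second moment of $Z_i(\xi-\xi')$ is at most
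$$p^{2i}\sum_{|J|=i}\mu(J)^2\le p^{2i}\,p^{-3i}\binom ji\le4^gp^{-i}.$$
By Bonami's inequality, $\mathbb EZ_i^r\le(r^i4^gp^{-i})^{r/2}=O(p^{-10g})$. Markov's inequality and a sum over $i$ complete the proof. ∎

We can now apply the approximation method of Razborov (1985), in the form with probabilistic closure used by Rossman (2014) and Cavalar et al. (2022).

**Theorem 1.** For all sufficiently large $p$, every monotone circuit for $\mathrm{Span}$ has more than $p^g$ gates.

*Proof.* A family $\mathcal F$ of subsets of $U$ *accepts* $L$ if some member of $\mathcal F$ is contained in $L$, and *rejects* $L$ otherwise. A family of sets of size at most $2g$ is *closed* if it accepts every $J$ with $|J|\le2g$ for which
$$\Pr[\mathcal F\text{ rejects }H\cup J]\le\varepsilon.\tag{1}$$

*Minimal members.* We claim that a closed family has at most $p^{3j}$ minimal members of size $j$, for each $j\ge1$. Suppose it has more. Choose an inclusion-maximal $J$ that is contained in more than $p^{3(j-|J|)}$ of them. The empty set has this property, and no set of size $j$ or more does, so $J$ exists and $|J|<j$.

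Remove $J$ from the minimal members of size $j$ that contain it. By the maximality of $J$, the resulting family satisfies the hypothesis of Lemma 3. Hence (1) holds, and $\mathcal F$ accepts $J$. This contradicts the minimality of the members that properly contain $J$.

*Approximating the gates.* Suppose that a monotone circuit with at most $p^g$ gates computes $\mathrm{Span}$. We assign to each gate a family of sets of size at most $g$. The variable $[t\in L]$ receives $\{\{t\}\}$, and the constants 0 and 1 receive $\emptyset$ and $\{\emptyset\}$. At any other gate, we proceed in three steps.

1. Take the union of the two incoming families for $\vee$, or all pairwise unions of their members for $\wedge$.
2. While some rejected $J$ with $|J|\le2g$ satisfies (1), add it to the family.
3. Keep the minimal members, and delete those of size greater than $g$.

Step 1 is exact. Step 2 can only turn rejection into acceptance, and step 3 can only do the reverse. By the claim, every assigned family has at most $p^{3j}$ members of size $j\ge1$.

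*Errors.* Adding $J$ in step 2 changes the answer on $H$ only if $H=H\cup J$ was rejected before. This has probability at most $\varepsilon$. At most $q^{2g}=p^{8g}$ sets are added, so step 2 changes the answer on $H$ with probability $O(p^{-2g})$ per gate.

By the claim and Lemma 2, step 3 changes the answer on $S$ with probability at most
$$\sum_{j=g+1}^{2g}\Big(\frac{p^3d}{q-1}\Big)^j=O(p^{-g-1})$$
per gate.

Summing over all gates and using Lemma 2, the family at the output accepts $S$ with probability $1-O(1/p)$. It also rejects $H$ with probability $1-O(1/p)$, so it does not contain the empty set. But then it accepts $S$ with probability at most $\sum_{j=1}^{g}(p^3d/(q-1))^j=O(1/p)$. This is a contradiction for large $p$. ∎

### 4.3 From Vectors to Decision Tables

**Theorem 2.** For every fixed $d\ge100$, there are total DRGs with $d$ inputs and arbitrarily large size $n$ such that:

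1. all tables are complete and unique-hit, and have at most two input attributes;
2. a Boolean circuit of size $n\log^{O(1)}n$ decides, from the facts of an arbitrary state, whether it is safe;
3. every full encoding in a lightweight language of degree $c$ has size $\Omega\big(n^{\lfloor d/100\rfloor/(4c)}\big)$.

*Proof.* Additional inputs can be left unused, so assume $d=100g$. The values of each input are the elements of $U$, numbered from $1$ to $q-1$.

For each input $t_i$ and each coordinate $j\le d$, a table with $q-1$ rules outputs the $j$-th coordinate of $a(t_i)$. Further tables compute $\det(a(t_1),\dots,a(t_d))$ by the Leibniz formula. Each of them performs one addition, subtraction, or multiplication in $\mathbb F_p$, using $p^2$ rules. A last table outputs the target exactly when the determinant is zero. The number of tables depends only on $d$, so $n=\Theta(q)$, and (1) holds.

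For (2), scan the values of each input and use Gaussian elimination to maintain a basis of the span of $\{a(t)\mid t\in L_i\}$. Each step takes $\log^{O(1)}q$ gates. The determinant is multilinear, so it vanishes on the product of the $d$ sets of vectors iff it vanishes on the product of their bases. This leaves at most $d^d$ determinants to evaluate.

For (3), let $T$ be a full encoding. Let $M$ be a monotone circuit of size $O(|T|^c)$ that decides, from a set of facts, whether $T$ derives $\mathit{Out}$. For nonempty $L\subseteq U$, the state $(L,\dots,L)$ is safe iff $\mathrm{Span}(L)=0$.

Substitute $[t\notin L]$ for every $\mathit{Ex}_{i,t}$. Then $M$ computes $\neg\mathrm{Span}(L)$ for all nonempty $L$. It does so for $L=\emptyset$ as well, since it is monotone and outputs 1 when $L$ is a singleton. By De Morgan's laws, exchanging $\wedge$ with $\vee$ and 0 with 1 yields a monotone circuit for $\mathrm{Span}$ of the same size. Theorem 1 gives $|T|^c=\Omega(p^g)=\Omega(n^{g/4})$. ∎

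By Example 1, the exponent is optimal up to a constant factor. Since $d$ is arbitrary, we obtain a negative answer to the encoding problem for enumerations.

**Corollary 1.** There is no polynomial bound on the size of full encodings of total DRGs in $\mathcal{ELH}_\bot$ or $\textit{DL-Lite}^{\mathcal H}_{horn}$. This holds even for the DRGs of Theorem 2, whose I/O relationship has near-linear circuits for each fixed $d$.

## 5 Encodings under Ranges

We now show that the lower bound depends on the knowledge having many separate pieces. When it has few, a Horn TBox can simulate any range circuit.

The difficulty is that the bits of an endpoint are not monotone functions of the facts. We attach a short *tag* to each input, which tentatively names a part of its admissible set. Each literal of the circuit is then replaced by a monotone formula that refers to copies of the construction with shorter tags.

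### 5.1 Blocks and Tags

By repeating the last value of each input, we may assume that every input has exactly $2^b$ values, where $b=O(\log n)$. A range circuit is adapted to this with $O(db)$ gates, and the copies of a value are given the same concept name at the end. We write values as $b$-bit strings and read strings as binary numbers.

Let $L$ be a set of values. A string of length at most $b$ is *mixed* if it is a prefix both of a value in $L$ and of a value outside $L$. The *nodes* of $L$ are the empty string and the one-bit extensions of mixed strings. A *block* is a node all of whose extensions to $b$ bits lie in $L$. For $z\in L$, the shortest prefix of $z$ that is not mixed is a block, and all shorter prefixes are nodes.

**Example 2.** For $b=3$ and $L=\{1,\dots,5\}$, the mixed strings are the empty string, $0$, $1$, and $00$. The blocks are $001$, $01$, and $10$.

A *tag* is a triple $\tau=(\ell,p,\rho)$, where $0\le\ell\le b$, the number $p$ is one of the first $8k^2b$ primes, and $0\le\rho<p$. Its *length* is $|\tau|=\ell$. The number $N$ of tags is $(k\log n)^{O(1)}$. We say that:

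- $\tau$ *fits* a value $z$ if the $\ell$-bit prefix of $z$ is congruent to $\rho$ modulo $p$;
- $\tau$ *selects* $u$ from $L$ if $u$ is a block of $L$, and is the only node of $L$ of length $\ell$ that is congruent to $\rho$ modulo $p$.

**Lemma 4.** Let $L$ be a union of at most $k$ intervals, and let $z\in L$. Then some tag $\tau'$ fits $z$ and selects a block from $L$. Moreover, $\tau'$ is shorter than every tag that fits $z$ and selects a block that is not a prefix of $z$.

*Proof.* Membership in $L$ changes between at most $2k$ pairs of consecutive values, and every mixed string is a common prefix of such a pair. Hence there are at most $2k$ mixed strings, and at most $4k$ nodes, of each length.

Let $u'$ be the block that is a prefix of $z$. The nodes of length $|u'|$ have fewer than $8k^2$ pairwise differences, each with fewer than $b$ prime divisors. One of the first $8k^2b$ primes, say $p$, therefore divides none of them. Take $\tau'=(|u'|,p,u'\bmod p)$.

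Now suppose that $\tau$ fits $z$ and selects $u$, and that $|\tau|\le|u'|$. The prefix of $z$ of length $|\tau|$ is then a node with the residue prescribed by $\tau$. By uniqueness, it equals $u$. ∎

### 5.2 Removing Negation

**Theorem 3.** Let a total DRG with $d$ inputs and size $n$ have a range circuit of size $s$. For every $k\ge1$, it has a Horn $k$-encoding of size
$$(k\log n)^{O(d)}\,(s+n).$$
This encoding derives $\mathit{Out}$ from no unsafe state, whether or not it is a $k$-state.

*Proof.* We identify a point $y$ with the state $(\{y_1\},\dots,\{y_d\})$. We construct a monotone circuit that is 1 on every safe $k$-state and 0 on every bad point. An unsafe state contains a bad point, and its facts are among the facts of that point. By monotonicity, the circuit is therefore 0 on all unsafe states.

Add a dummy tag $*$ of length $b+1$, and consider vectors $\boldsymbol\tau=(\tau_1,\dots,\tau_d)$ of tags. We define two sets:

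- $\mathcal A_{\boldsymbol\tau}$ consists of the safe $k$-states $\mathbf L$ such that each $\tau_i\ne*$ selects a block from $L_i$;
- $\mathcal B_{\boldsymbol\tau}$ consists of the bad points $y$ such that each $\tau_i\ne*$ fits $y_i$.

By induction on $\sum_i|\tau_i|$, we construct a gate $F_{\boldsymbol\tau}$ that is 1 on $\mathcal A_{\boldsymbol\tau}$ and 0 on $\mathcal B_{\boldsymbol\tau}$. The output is $F_{(*,\dots,*)}$.

*Auxiliary gates.* Let $\boldsymbol\tau[i\leftarrow\tau']$ denote $\boldsymbol\tau$ with its $i$-th tag replaced by $\tau'$. For each input $i$ and value $z$, put
$$E_{i,z}=\mathit{Ex}_{i,z}\ \vee\bigvee_{\tau'\text{ fits }z,\ |\tau'|<|\tau_i|}F_{\boldsymbol\tau[i\leftarrow\tau']}.$$
These gates have two properties.

(A) Let $\mathbf L\in\mathcal A_{\boldsymbol\tau}$. Suppose that either $\tau_i=*$, or $\tau_i$ fits $z$ and the block it selects from $L_i$ is not a prefix of $z$. Then $E_{i,z}(\mathbf L)=1$.

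Indeed, if $z\notin L_i$, then $\mathit{Ex}_{i,z}$ is true. Otherwise, Lemma 4 provides a tag $\tau'$ that is shorter than $\tau_i$, fits $z$, and satisfies $\mathbf L\in\mathcal A_{\boldsymbol\tau[i\leftarrow\tau']}$. The induction hypothesis applies.

(B) If $y\in\mathcal B_{\boldsymbol\tau}$, then $E_{i,y_i}(y)=0$.

Indeed, $\mathit{Ex}_{i,y_i}$ is false at $y$. Also, $y\in\mathcal B_{\boldsymbol\tau[i\leftarrow\tau']}$ for every $\tau'$ that fits $y_i$, so all other disjuncts are 0.

*Vectors containing the dummy tag.* If $\tau_i=*$ for some $i$, choose one such $i$ and let $F_{\boldsymbol\tau}=\bigwedge_zE_{i,z}$. This is correct by (A) and (B).

*Vectors of proper tags.* Consider strings $u_1,\dots,u_d$ with $|u_i|=|\tau_i|$. The extensions of $u_i$ form an interval with endpoints $u_i0\cdots0$ and $u_i1\cdots1$. By fixing some of its inputs, the range circuit becomes a circuit $C(u_1,\dots,u_d)$ that decides whether these intervals form a safe state.

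Push all negations of $C$ to its inputs, which at most doubles its size. We obtain $F_{\boldsymbol\tau}$ by replacing each literal "bit $j$ of $u_i$ equals $\beta$" with
$$\bigwedge\{E_{i,z}\mid \tau_i\text{ fits }z,\text{ and bit }j\text{ of }z\text{ differs from }\beta\}.\tag{2}$$

Let $\mathbf L\in\mathcal A_{\boldsymbol\tau}$, and let $u_i$ be the block that $\tau_i$ selects from $L_i$. Since $\mathbf L$ is safe, $C(u_1,\dots,u_d)=1$. If a literal is true for $u_i$, then $u_i$ is not a prefix of any $z$ occurring in (2). By (A), its replacement is 1. As $C$ is monotone in its literals, $F_{\boldsymbol\tau}(\mathbf L)=1$.

Let $y\in\mathcal B_{\boldsymbol\tau}$, and let $u_i$ be the prefix of $y_i$ of length $|\tau_i|$. The corresponding intervals contain the bad point $y$, so $C(u_1,\dots,u_d)=0$. If a literal is false for $u_i$, then $E_{i,y_i}$ occurs in (2). By (B), its replacement is 0. Hence $F_{\boldsymbol\tau}(y)=0$.

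*Size.* There are $(N+1)^d$ vectors, and each contributes $O(s+d\,2^b(N+b))$ gates. Since $2^b=O(n)$, the total is $(k\log n)^{O(d)}(s+n)$. Naming the gates yields the Horn TBox. ∎

The theorem lets a Horn TBox use arguments that are not monotone. An example is the counting test for disjoint rules (Iwama 1989).

**Corollary 2.** A single table of size $n$ with $d$ inputs, pairwise non-overlapping rules, and a default output has a Horn $k$-encoding of size $n\,(k\log n)^{O(d)}$, for every target value.

*Proof.* Write each cell as a disjoint union of intervals. Given a 1-state, count for each rule the points of the state that it matches. Each count is a product of $d$ sums of interval lengths, so all counts together take $n\,(d\log n)^{O(1)}$ gates.

If the target is the default, the state is safe iff all rules with another output have count zero. Otherwise, it is safe iff the counts of the rules producing the target add up to its number of points. Theorem 3 now applies. ∎

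Combining the two sections determines the dependence on $k$.

**Corollary 3.** For fixed $d$, the DRGs of Theorem 2 have Horn 1-encodings of size $n\log^{O(d)}n$, although their full lightweight encodings have size $n^{\Omega(d)}$. Moreover, the factor $k^{O(d)}$ in Theorem 3 cannot be replaced by $k^{o(d)}$, even if $s+n$ is raised to a fixed power.

*Proof.* The facts of a 1-state are computed from its endpoints with $O(dn\log n)$ gates. Theorem 2(2) thus gives a range circuit of size $n\log^{O(1)}n$, and Theorem 3 gives the first claim.

For $k=n$, every $k$-encoding of these DRGs is full. The improved bound would give full encodings of size $n^{o(d)+O(1)}$, contradicting Theorem 2(3) for large $d$. ∎

Theorem 3 also limits what can be proved for ranges with present techniques. For fixed $d$, a lower bound of $n^{\gamma}$ on Horn 1-encodings, with $\gamma>1$, would give a lower bound of $n^{\gamma-o(1)}$ on unrestricted range circuits.

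## 6 Related Work

Calvanese et al. (2018) pose the encoding problem and observe that existing lightweight DLs with datatypes are too weak for their translation. They do not prove lower bounds on the size of other translations.

Monotone circuits are an established tool for limiting weak reasoning mechanisms. They have been applied to query rewriting (Gottlob et al. 2014), to CNF decompositions of global constraints (Bessiere et al. 2009a), and to circuits evaluated on partially known inputs (Ikenmeyer et al. 2019). The last two works readily give superpolynomial bounds for DRGs whose number of inputs grows. Bessiere et al. (2009a,b) also find a contrast between enumerations and ranges for the AllDifferent constraint. Theorem 3 shows that, at fixed arity, efficient range reasoning can be made monotone for every constraint. Theorem 2 shows that this fails for enumerations already at fixed arity.

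Monotone bounds whose exponent grows with a fixed parameter are known for clique (Razborov 1985; Alon and Boppana 1987) and for lifted constraint problems (Garg et al. 2018). These problems are not known to have small unrestricted circuits. Large gaps between monotone and unrestricted circuits are known for functions whose minimal accepted inputs grow in size (Tardos 1988; Göös et al. 2019).

The closest such result is that of Cavalar et al. (2025), who prove monotone lower bounds for deciding whether a set of columns of a fixed matrix has full rank, with the rank growing. Our function has the same form. Here the rank is constant, the unrestricted circuits are near-linear, and the exponent is optimal up to a constant factor. Lemma 3 is a limited-independence analogue of the spread lemma of Alweiss et al. (2021), and the framework around it is the one credited in Section 4.2.

On the positive side, Berkowitz (1982) removes negation from circuits for slice functions by substituting monotone functions for literals. Our substitution is recursive, and it applies to any monotone property of a few ranges. Its invariant follows the view of monotone circuits as dag-like communication protocols (Sokolov 2017). Separating keys by a small prime is due to Fredman et al. (1984). We are not aware of an earlier version of Theorem 3.

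## 7 Conclusions

We have studied how far the $\mathsf{ALCH}(\mathfrak D)$ encoding of total DRGs can be weakened when background knowledge restricts each input separately. Under enumerations, datatype-free lightweight encodings need size $n^{\Theta(d)}$ in the worst case, even for DRGs with near-linear reasoning circuits. Under ranges, such as those of the ship ontology, efficient reasoning can be compiled into a Horn TBox with polylogarithmic overhead for fixed $d$. For unions of $k$ ranges, the worst-case overhead is $k^{\Theta(d)}$, up to polylogarithmic factors.

The lower bound does not cover target languages that reason by cases, including those that do so through their datatypes. The upper bound does not cover ontologies that relate several inputs to each other. We have not optimized the constants in the exponents. Finally, our hard DRGs use many tables. We leave open whether a single table with non-overlapping rules and a default output can require a superpolynomial full encoding.
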